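\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\Bin}{\mathsf{Bin}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{A golden-ratio threshold for learning the SIR\\recovery rate on power-law configuration models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many early infections are needed to learn the recovery rate of an SIR epidemic on a known scale-free network when recoveries are not observed.
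For configuration models on $n$ vertices with power-law exponent $\tau\in(2,3)$, a positive fraction of leaves, and polynomially large maximum degree, we determine up to a constant factor the optimal error from the first $k\leq n^{1-\Omega(1)}$ infections.
The answer changes abruptly at the square of the golden ratio: if $\tau\geq(3+\sqrt5)/2$, then any diverging number of infections suffices for consistent estimation, and otherwise a power of $n$ is necessary.
\end{abstract}

\section{Introduction}

Early in an outbreak, it is easier to find out when people become infected than when they stop being contagious.
The recovery rate must then be inferred from infections that fail to occur.
Whether this is possible depends on the contact network.
We study this dependence in the Markovian network version of the model of Kermack and McKendrick~\cite{KM}, which we describe in terms of clocks.

\begin{definition}[SIR model]
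Let $G$ be a finite multigraph, with each edge viewed as a pair of half-edges, and let $\lambda,\mu>0$.
Independently give each vertex $v$ an infectious period $Y_v\sim\Exp(\mu)$ and each half-edge $e$ a delay $X_e\sim\Exp(\lambda)$.
A uniformly random vertex, the \textbf{seed}, is infected at time $0$, and all others are susceptible.
A vertex $v$ that is infected at time $s$ recovers at time $s+Y_v$.
Each of its half-edges $e$ with $X_e<Y_v$ \textbf{rings} at time $s+X_e$, which infects the vertex at the other end if that vertex is still susceptible.
We write $U(t)$ for the set of vertices that have been infected by time $t$, and $T_k:=\inf\{t:|U(t)|\geq k\}$.
\end{definition}

Clum and Mixon~\cite{CM} posed the problem of estimating $(\lambda,\mu)$ from $G$ and an initial segment of $U$.
They argued heuristically that the complete graph discloses only a growth rate.
By contrast, on regular locally tree-like graphs with $\lambda\geq6\mu$, they located both parameters within a factor of $8$ by watching infections cross bridges.
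Their reason for studying such graphs is that social networks are sparse.
But social networks are also commonly modeled as having hubs, and so it is natural to ask whether a sparse, locally tree-like graph remains informative when its degrees follow a power law.

\begin{definition}[Power-law configuration model]
\label{def.graph}
Fix $\alpha\in(0,1)$, $\beta\in(0,\frac12)$ and $K\geq1$.
For each large $n$, take positive integers $d_1,\ldots,d_n$ with even sum and with maximum $\Delta$ such that
\begin{itemize}
\item[(i)] $K^{-1}nx^{-1-\alpha}\leq|\{v:d_v\geq x\}|\leq Knx^{-1-\alpha}$ for all $x\in[1,\Delta]$,
\item[(ii)] at least $n/K$ vertices are \textbf{leaves}, meaning $d_v=1$, and
\item[(iii)] $\Delta\geq n^\beta$.
\end{itemize}
Form $G$ by giving vertex $v$ exactly $d_v$ half-edges and matching all half-edges uniformly at random.
The \textbf{power-law exponent} of $G$ is $\tau:=2+\alpha$.
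\end{definition}

The basic example is $d_v=\lfloor(n/v)^{1/(1+\alpha)}\rfloor$, with $d_1$ adjusted for parity.
These graphs have bounded average degree, and a typical ball of any fixed radius is a tree.
Infections spread explosively on graphs of this kind~\cite{BHH,JLW}, so we measure how early we are by counting cases.

\begin{problem}
\label{prob.main}
Given $G$ and $\{U(t)\}_{t\leq T_k}$, how accurately can one estimate $\mu$?
In particular, how large must $k$ be for the error to vanish?
\end{problem}

\begin{example}
\label{ex.heuristic}
The following count is only a heuristic, but it predicts the answer.
Vertices are infected in proportion to their degrees, so a new case has degree at least $x$ with probability about $x^{-\alpha}$.
The first $j$ cases therefore have about $j^{1/\alpha}$ edges, and the next $j$ cases arrive within time $w\approx j^{1-1/\alpha}$.
About $jw$ vertices recover in that time.
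We can recognize one of these recoveries only if the vertex would otherwise have transmitted about $\log j$ times, which requires its degree to be at least $(\log j)/w$.
The number of recognizable recoveries while the outbreak doubles is thus about
\[
jw\cdot\Big(\frac{w}{\log j}\Big)^{\alpha}=\frac{j^{\gamma}}{(\log j)^\alpha},
\qquad
\gamma:=1+\alpha-\frac1\alpha.
\]
The sum over $j=2,4,8,\ldots$ diverges precisely when $\gamma\geq0$, that is, when $\alpha^2+\alpha\geq1$.
\hfill$\bigtriangleup$
\end{example}

We solve Problem~\ref{prob.main} up to a constant factor for the graphs of Definition~\ref{def.graph} and all diverging $k\leq n^{1-\beta}$.
If $\tau\geq(3+\sqrt5)/2\approx2.618$, then $\mu$ can be estimated consistently no matter how slowly $k$ grows.
For smaller $\tau$, no estimator succeeds until $k$ exceeds an explicit power of $n$, even if it is told $\lambda$.
For instance, in the basic example with $\tau=5/2$, the necessary and sufficient condition is $k\gg n^{3/7}(\log n)^{2/7}$.
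Meanwhile, $\lambda$ can be estimated consistently for every $\tau\in(2,3)$.

The closest earlier work is~\cite{CM}, from which we take both the observation model and the idea of treating bridges as controlled experiments.
Under homogeneous mixing and with recoveries observed, Baek et al.~\cite{Baek} showed that the rates are easy to learn early, whereas unbiased estimation of an unknown population size $N$ takes order $N^{2/3}$ observations.
Likelihoods and estimators for partially observed epidemics appear in~\cite{BN,TT}.
Explosive spreading has been studied as a probabilistic phenomenon in~\cite{BHH,HJP}, but we know of no earlier bounds for estimating a hidden recovery rate in this regime.

Section~2 analyzes a single hub, builds an estimator from many hubs, and states our main result.
Section~3 contains the proof, and Section~4 discusses its scope and some open problems.
Throughout, $c$, $C$ and the constants implicit in $\lesssim$ and $\asymp$ are positive and depend only on $\alpha,\beta,K,\lambda,\mu$, unless a subscript indicates a further dependence.

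\section{Parameter estimation from silent hubs}

Consider first an infected vertex with $M$ susceptible leaves.
No other vertex can infect these leaves.
If their infections stop after only a few have occurred, then the hub has recovered.
The following lemma turns this into an exact equation for $\rho:=\mu/\lambda$.

\begin{lemma}
\label{lem.star}
Take integers $r\geq1$ and $M\geq2r$, and independent variables $Y\sim\Exp(\mu)$ and $X_1,\ldots,X_M\sim\Exp(\lambda)$.
Put
\[
N:=\min(r,|\{i:X_i<Y\}|),
\quad
F:=1_{\{N<r\}},
\quad
E:=\sum_{i=0}^{N-1}\frac1{M-i},
\quad
Z:=\min_iX_i.
\]
Then $0\leq E\leq1$, and
\[
\EE F=\rho\,\EE E,
\qquad
\PP\{N=r\}\geq e^{-\rho},
\qquad
\EE E\geq e^{-\rho}r/M.
\]
Conditioned on $N\geq1$, we have $(M+\rho)Z\sim\Exp(\lambda)$.
\end{lemma}

\begin{proof}
Note that $E\leq\sum_{i<r}1/(M-i)\leq 2r/M\leq1$.
For $0\leq i<r$, memorylessness gives $\PP(N\geq i+1\mid N\geq i)=(M-i)/(M-i+\rho)$, and so
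\[
\PP\{N=i\}=\frac{\rho}{M-i}\cdot\PP\{N\geq i+1\}.
\]
Summing over $i<r$ gives $\EE F=\rho\,\EE E$.
Next, $\PP\{N=r\}=\prod_{i<r}(1+\frac{\rho}{M-i})^{-1}\geq e^{-\rho}$, and $E\geq r/M$ on this event.
Finally, $\{N\geq1\}=\{Z<Y\}$, and conditioned on this event, $Z$ is exponential with rate $\lambda M+\mu=\lambda(M+\rho)$.
\end{proof}

In the other direction, we bound how much a single vertex can reveal in a short time.
The \textbf{record} of a vertex $v$ up to age $t\in(0,\infty]$ is the list of pairs $(e,X_e)$ for which $e$ is a half-edge of $v$ and $X_e\leq\min(Y_v,t)$.
Let $P^{d,t}_\mu$ denote its law when $v$ has degree $d\geq1$, and put
\[
L(t):=\log\Big(e+\frac1t\Big),
\qquad
\psi(d,t):=t\cdot\min\Big(1,\frac{dt}{L(t)}\Big).
\]
For small $t$, the record is a mixture in which recovery is a rare component.
We use a second moment computation of the kind familiar from sparse mixture detection~\cite{Ingster}.

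\begin{lemma}
\label{lem.kl}
For $\delta\in[0,1]$ and $t\in(0,\infty)$, it holds that
\[
\KL(P^{d,\infty}_\mu\,\|\,P^{d,\infty}_{\mu+\delta})\lesssim\delta^2,
\qquad
\KL(P^{d,t}_\mu\,\|\,P^{d,t}_{\mu+\delta})\lesssim\delta^2\psi(d,t).
\]
\end{lemma}

\begin{proof}
The record is a function of $\min(Y_v,t)$ and the delays, and the law of the delays does not involve $\mu$.
By data processing, for every $t\in(0,\infty]$, the divergence is at most that of $\min(Y_v,t)$, which is
\begin{equation}
\label{eq.crude}
(1-e^{-\mu t})\Big(\frac\delta\mu-\log\Big(1+\frac\delta\mu\Big)\Big)\lesssim\delta^2\min(1,t).
\end{equation}
This proves the first claim, and also the second when $\lambda dt\geq L(t)/2$.

Suppose then that $\lambda dt<L(t)/2$, which forces $t\lesssim1$.
For $y\leq t$, let $Q_y$ be the law of the record given $\min(Y_v,t)=y$, and let $f_y$ be the density of $Q_y$ with respect to $Q_t$.
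Each half-edge contributes a factor of $1$, $0$ or $e^{\lambda(t-y)}$ to $f_y$, according as it rings by age $y$, rings later, or is absent from the record.
Thus $f_y\leq e^{\lambda dt}$, and in $L^2(Q_t)$,
\[
\|f_y-1\|^2\leq e^{\lambda dt}-1\leq\lambda dt\,(e+1/t)^{1/2}.
\]
The density of $P^{d,t}_\mu$ with respect to $Q_t$ is
\[
p_\mu=e^{-\mu t}+\int_0^t\mu e^{-\mu y}f_y\,\mathrm{d}y=1+\int_0^t\mu e^{-\mu y}(f_y-1)\,\mathrm{d}y.
\]
The map $\mu\mapsto\mu e^{-\mu y}$ is $1$-Lipschitz, and $p_{\mu+\delta}\geq e^{-(\mu+1)t}\gtrsim1$.
Bounding $\KL$ by the $\chi^2$-divergence and applying Minkowski's inequality, we get
\[
\KL(P^{d,t}_\mu\,\|\,P^{d,t}_{\mu+\delta})
\lesssim\|p_\mu-p_{\mu+\delta}\|^2
\lesssim\delta^2t^2\cdot dt\,(e+1/t)^{1/2}
\lesssim\delta^2\cdot\frac{dt^2}{L(t)},
\]
since $tL(t)(e+1/t)^{1/2}$ is bounded for $t\lesssim1$.
Combine this with \eqref{eq.crude}.
\end{proof}

To use Lemma~\ref{lem.star} inside $G$, we must select hubs whose experiments finish by time $T_k$, and the selection must not bias the outcomes.
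We will see that the \emph{order} in which non-leaves are infected predicts how much time remains, and yet can be taken independent of the clocks.
Call a vertex \textbf{core} if it is not a leaf.
For a core vertex $v$, let $\ell_v$ be the number of adjacent leaves, and put $d'_v:=d_v-\ell_v$.
List the core vertices as $u_1,u_2,\ldots$ in order of infection, and put
\[
D_j:=d'_{u_1}+\cdots+d'_{u_j}.
\]
Let $q$ be the fraction of all half-edges that belong to core vertices.
Our estimator is Algorithm~\ref{alg.main}.
It requires no knowledge of $\alpha$, $\beta$ or $K$, and no bounds on the parameters.

\begin{algorithm}[t]
\SetAlgoLined
\KwData{Multigraph $G$, the first $k$ infected vertices, and their infection times}
\KwResult{Estimate $(\hat\lambda,\hat\mu)$}
If $U(T_k)$ has fewer than $qk/2$ core vertices, output $(1,1)$ and stop.\\
Put $r:=\lceil\log k\rceil$, and for $\sqrt k<j\leq qk/4$, put $M_j:=\lceil16rD_{2j}/j\rceil$.\\
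Let $A$ be the set of these $j$ for which $\ell_{u_j}\geq M_j$.\\
For $j\in A$, let $B_j$ consist of the $M_j$ lowest-numbered leaves adjacent to $u_j$.\\
Put $N_j:=\min(r,|B_j\cap U(T_k)|)$, $F_j:=1_{\{N_j<r\}}$ and $E_j:=\sum_{i=0}^{N_j-1}\frac1{M_j-i}$.\\
Put $A':=\{j\in A:N_j\geq1\}$. If $A'$ is empty, output $(1,1)$ and stop.\\
For $j\in A'$, let $Z_j$ be the time from the infection of $u_j$ to the first infection in $B_j$.\\
Put $\hat\rho:=\sum_{j\in A}F_j\big/\big(1+\sum_{j\in A}E_j\big)$.\\
Output $\hat\lambda:=|A'|\big/\sum_{j\in A'}(M_j+\hat\rho)Z_j$ and $\hat\mu:=\hat\rho\hat\lambda$.
\caption{SIR parameter estimation from silent hubs\label{alg.main}}
\end{algorithm}

In a finite graph, the degrees that drive the spread are limited by $\Delta$ and by the depletion of hubs.
We therefore adjust the count in Example~\ref{ex.heuristic} by defining
\[
h_j:=\min\Big(j^{1/\alpha},\Delta,\frac nj\Big),
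\qquad
w_j:=h_j^{-(1-\alpha)},
\qquad
\J:=\sum_{j=2}^k\frac{w_j^{1+\alpha}}{(\log j)^\alpha}.
\]
Since $w_j^{1+\alpha}\asymp j^{\gamma-1}+(1/\Delta+j/n)^{1-\alpha^2}$, where $\gamma=1+\alpha-1/\alpha$, we have
\begin{equation}
\label{eq.J}
\J\asymp\frac{k}{(\log k)^\alpha}\Big(\frac1\Delta+\frac kn\Big)^{1-\alpha^2}
+\begin{cases}
k^\gamma(\log k)^{-\alpha}&\text{if }\gamma>0,\\
(\log k)^{1-\alpha}&\text{if }\gamma=0,\\
1&\text{if }\gamma<0.
\end{cases}
\end{equation}

\begin{theorem}[Main Result]
\label{thm.main}
Fix $\lambda,\mu>0$, draw $G$ as in Definition~\ref{def.graph}, and let $k=k(n)\to\infty$ with $k\leq n^{1-\beta}$.
Then $\PP\{T_k<\infty\}\gtrsim1$ for large $n$.
Let $\QQ_{\lambda,\mu}$ denote the joint law of $G$ and $\{U(t)\}_{t\leq T_k}$ conditioned on $T_k<\infty$.
For every $\epsilon>0$, there exist $c_\epsilon,C_\epsilon>0$ such that the following hold for all large $n$:
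\begin{itemize}
\item[(a)]
The output of Algorithm~\ref{alg.main} satisfies
\[
\QQ_{\lambda,\mu}\Big\{|\hat\lambda-\lambda|+|\hat\mu-\mu|>C_\epsilon\J^{-1/2}\Big\}\leq\epsilon.
\]
\item[(b)]
For every $\delta\in[0,c_\epsilon\J^{-1/2}]$, it holds that $\TV(\QQ_{\lambda,\mu},\QQ_{\lambda,\mu+\delta})\leq\epsilon$.
Hence every estimator of the recovery rate, even one that knows $\lambda$, errs by at least $\delta/2$ with probability at least $(1-\epsilon)/2$ under one of these two laws.
\end{itemize}
Furthermore, $\hat\lambda\to\lambda$ in $\QQ_{\lambda,\mu}$-probability, whether or not $\J$ diverges.
\end{theorem}

Thus the optimal error for $\mu$ has order $\J^{-1/2}$.
Say that $\mu$ is \textbf{learnable} from $k$ infections if some sequence of estimators converges to $\mu$ in $\QQ_{\lambda,\mu}$-probability for all $\lambda,\mu>0$.

\begin{corollary}
\label{cor.threshold}
Take $G$ and $k$ as in Theorem~\ref{thm.main}.
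\begin{itemize}
\item[(a)] If $\tau\geq(3+\sqrt5)/2$, then $\mu$ is learnable from $k$ infections.
\item[(b)] If $\tau<(3+\sqrt5)/2$, then $\mu$ is learnable from $k$ infections if and only if $k/k_*\to\infty$, where $k_*:=\min(k_1,k_2)$ and
\[
k_1:=\Delta^{1-\alpha^2}(\log n)^\alpha,
\qquad
k_2:=\big(n^{1-\alpha^2}(\log n)^\alpha\big)^{1/(2-\alpha^2)}.
\]
If moreover $\Delta\asymp n^{1/(1+\alpha)}$, then $k_*=k_2$ for large $n$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\J\to\infty$, then $\mu$ is learnable by Theorem~\ref{thm.main}(a).
If $\J$ is bounded along a subsequence, then Theorem~\ref{thm.main}(b) applies there with a fixed $\delta>0$, and $\mu$ is not learnable.
Since $\gamma\geq0$ exactly when $\tau\geq(3+\sqrt5)/2$, part (a) follows from \eqref{eq.J}.
Now let $\gamma<0$.
If $k\leq n^{\beta(1-\alpha^2)/2}$, then both $\J$ and $k/k_*$ are bounded.
Otherwise $\log k\asymp\log n$, and \eqref{eq.J} reads $\J\asymp1+k/k_1+(k/k_2)^{2-\alpha^2}$.
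For the last claim, $\gamma<0$ is equivalent to $(1-\alpha^2)/(2-\alpha^2)<1-\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm.main}}

We first determine how quickly the outbreak doubles, and then deduce the survival claim, (a) and (b) in turn.
We assume throughout that $n$ is large.
Summing Definition~\ref{def.graph}(i) over dyadic ranges gives, for all $x>0$,
\begin{equation}
\label{eq.tails}
\sum_{v:\,d_v\geq x}d_v\lesssim nx^{-\alpha},
\qquad
\sum_{v:\,d_v\leq x}d_v^2\lesssim nx^{1-\alpha}.
\end{equation}
In particular, the total degree has order $n$, and any $2k$ vertices have total degree $o(n)$.
By (i) and (ii), $q$ is then bounded away from $0$ and $1$.
We also have $w_i\asymp w_j$ whenever $i\asymp j$, and by (iii),
\begin{equation}
\label{eq.h}
j^\beta\leq h_j\leq j^{1/\alpha}\qquad\text{for }1\leq j\leq k.
\end{equation}
Let $H_x$ denote the set of core vertices $v$ with $\min(\ell_v,d'_v)\geq x$.

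\begin{lemma}
\label{lem.leaves}
There is a constant $c_0\in(0,1)$ such that, with probability $1-o(1)$,
\begin{itemize}
\item[(a)] $|H_x|\geq c_0nx^{-1-\alpha}$ for every $x\in[1,c_0\Delta]$, and
\item[(b)] either $T_k=\infty$ or $U(T_k)$ contains at least $qk/2$ core vertices.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m$ be the total degree.
The number $b$ of edges between a leaf and a core vertex has mean $q(1-q)m+O(1)$.
Its variance is $O(n)$, as it is a sum over leaves of indicators with pairwise covariances $O(1/n)$.
Given $b$, these edges use a uniformly random $b$-subset of the $qm$ half-edges of core vertices.
Generate this subset by giving the half-edges independent $\mathsf{Unif}[0,1]$ labels and taking the $b$ smallest.
With probability $1-o(1)$, it contains every label below $(1-q)/2$ and no label above $1-q/2$.

Put $a:=\min(q,1-q)/4$, and call a core vertex $v$ balanced if it has at least $ad_v$ labels in each of these two ranges.
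Vertices fail to be balanced independently, with probability at most $2e^{-cd_v}$.
Let $x_0$ be a large constant.
For each integer $x\in[x_0,\Delta]$, Chebyshev's inequality shows that at least half of the vertices of degree at least $x$ are balanced, except with probability $O(e^{-cx}x^{1+\alpha}/n)$.
These probabilities sum to $O(1/n)$.
Outside of the exceptional events, $|H_{ax}|\geq nx^{-1-\alpha}/(2K)$ for all such $x$, which gives (a).

For (b), reveal the partner of each half-edge only when it rings.
Each new case is then drawn from the susceptible vertices in proportion to degree.
Up to time $T_k$, it is a core vertex with conditional probability at least $q-o(1)$, and (b) follows by comparison with a binomial.
\end{proof}

From now on, we condition on the edges incident to leaves, and we assume that they satisfy Lemma~\ref{lem.leaves}(a).
Our bounds will be uniform over such outcomes, so removing the conditioning costs $o(1)$ in probability and in total variation.
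The remaining half-edges, which we call \textbf{core half-edges}, are matched uniformly.
A core vertex $v$ has $d'_v$ of them, and $|H_1|\gtrsim n$ vertices have at least one.

We reveal this matching as the epidemic runs, as in~\cite{JLW}, and we condition on the sequence of degrees encountered, as in~\cite{BHH}.
Let $u_1$ be the seed if it is a core vertex, and its neighbor otherwise.
(If both are leaves, let $u_1$ be a uniformly random core vertex, which is never infected.)
Independently of all clocks, draw $u_2,u_3,\ldots$ without replacement from the other core vertices with $d'_v\geq1$, with probabilities proportional to $d'_v$.
Whenever an unmatched core half-edge rings, toss a coin whose probability of heads is the fraction of the other unmatched core half-edges that belong to susceptible vertices.
On heads, match it to a uniformly random core half-edge of the next vertex in the list, which becomes infected.
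On tails, match it to a uniformly random other unmatched core half-edge of an unsusceptible vertex.
When we stop, we match the remainder uniformly.

Each partner is uniform among the available half-edges, so this construction has the correct law.
It also defines $u_j$ and $D_j$ for all $j\leq2k$, even if the outbreak dies out.
Let $\Ord$ be the $\sigma$-algebra generated by the seed and the list, and let $\sigma_j\in[0,\infty]$ be the infection time of $u_j$.
The clocks are independent of $\Ord$, and the law of the list does not depend on $(\lambda,\mu)$.

Since $2k$ vertices hold only $o(n)$ half-edges, we have for $j\leq2k$ and $x>0$ that
\begin{equation}
\label{eq.upper}
\PP(u_j=v\mid u_1,\ldots,u_{j-1})\lesssim\frac{d_v}n,
\qquad
\PP(d_{u_j}\geq x\mid u_1,\ldots,u_{j-1})\lesssim x^{-\alpha},
\end{equation}
where the second bound uses \eqref{eq.tails}.
Conversely, if $j\geq2$, $x\in[1,c_0\Delta]$, and at most half of $H_x$ appears among $u_1,\ldots,u_{j-1}$, then
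\begin{equation}
\label{eq.lower}
\PP(u_j\in H_x\mid\text{seed},u_1,\ldots,u_{j-1})\gtrsim\frac{x|H_x|}{n}\gtrsim x^{-\alpha}.
\end{equation}
These bounds imply that $j/D_j$ has order $w_j$:

\begin{lemma}
\label{lem.volume}
For $2\leq j\leq k$ and $y\geq1$, it holds that
\[
\PP\{D_j>yj/w_j\}\lesssim y^{-\alpha},
\qquad
\EE[(j/D_j)^6\mid\mathrm{seed}]\lesssim w_j^6.
\]
\end{lemma}

\begin{proof}
Write $h:=h_j$, so that $j/w_j=jh^{1-\alpha}$.
For the first claim, we may assume $y$ is large.
By \eqref{eq.tails} and \eqref{eq.upper}, vertices of degree at most $yh$ contribute $O(j(yh)^{1-\alpha})$ to $D_j$ in expectation.
They therefore contribute more than $yjh^{1-\alpha}/2$ with probability $O(y^{-\alpha})$.
Now consider the vertices of degree greater than $yh$.
If $h=\Delta$, there are none.
If $h=j^{1/\alpha}$, one of them appears among $u_1,\ldots,u_j$ with probability $O(j(yh)^{-\alpha})=O(y^{-\alpha})$.
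If $h=n/j$, their total degree is $O(nh^{-\alpha})=O(jh^{1-\alpha})$, which is less than $yjh^{1-\alpha}/2$.

For the second claim, take $y\in[1/c_0,h]$ and put $x:=h/y$.
By \eqref{eq.lower}, given the seed, the number of members of $H_x$ among $u_1,\ldots,u_j$ stochastically dominates the minimum of $|H_x|/2$ and $\Bin(j-1,cx^{-\alpha})$.
We have $|H_x|\gtrsim jx^{-\alpha}$ since $x\leq n/j$, and $jx^{-\alpha}\geq y^\alpha$ since $h\leq j^{1/\alpha}$.
By a Chernoff bound, with probability at least $1-e^{-cy^\alpha}$, it holds that $D_j\gtrsim jx^{1-\alpha}$, that is,
\[
j/D_j\leq Cy^{1-\alpha}w_j.
\]
For $y>h$, this inequality holds surely, because $D_j\geq j-1$ and $y^{1-\alpha}w_j>1$.
Integrating the tail gives the result.
\end{proof}

Next, we show that $j/D_j$ controls the doubling time.
Both events in the following lemma are understood to be empty when $\sigma_j=\infty$.

\begin{lemma}
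\label{lem.speed}
For $2\leq j\leq k$, put $t_j^-:=j/(2\lambda D_{2j})$ and $t_j^+:=128j/(\lambda D_j)$.
Then
\[
\PP(\sigma_{2j}<\sigma_j+t_j^-\mid\Ord)\leq e^{-cj},
\qquad
\PP(\sigma_{2j}>\sigma_j+t_j^+\mid\Ord)\lesssim e^{-cj}+j/D_j.
\]
The same constants apply to every recovery rate in $[\mu,\mu+1]$.
\end{lemma}

\begin{proof}
Condition on $\Ord$.
Before $\sigma_{2j}$, core half-edges ring at total rate at most $\lambda D_{2j}$.
The first probability is therefore at most the probability that a Poisson variable with mean $j/2$ is at least $j$.

For the second, write $t:=t_j^+$.
We may assume $\lambda t\leq1$, since the bound is otherwise trivial.
By Markov's inequality, except with probability $2(\mu+1)t$, those of $u_1,\ldots,u_j$ whose infectious periods exceed $t$ hold at least $D_j/2$ core half-edges.
Each of these independently has delay at most $t$ with probability at least $\lambda t/2$.
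Since $\lambda tD_j/4=32j$, at least $16j$ of them do, except with probability $e^{-cj}$.
If $\sigma_j<\infty$, then all of these half-edges have rung, and are hence matched, by time $\sigma_j+t$.
This takes at least $8j$ coin tosses.
On the other hand, each toss before $\sigma_{2j}$ is heads with conditional probability at least $1/2$, and so
\begin{equation}
\label{eq.coins}
\PP(\text{$8j$ coins are tossed before $\sigma_{2j}$}\mid\Ord)\leq\PP\{\Bin(8j,\tfrac12)<2j\}\leq e^{-cj}.
\end{equation}
A union bound completes the proof.
\end{proof}

Fix a large power of two $m_0$, and let $\mathcal D$ be the set of powers of two in $[m_0,k]$.
Let $\mathcal E$ be the event that $\sigma_{2m}\leq\sigma_m+t_m^+$ for every $m\in\mathcal D$.
Lemmas~\ref{lem.volume} and~\ref{lem.speed} and \eqref{eq.h} give
\begin{equation}
\label{eq.E}
\PP(\mathcal E^c\mid\text{seed})\lesssim\sum_{m\in\mathcal D}(e^{-cm}+w_m)\lesssim m_0^{-\beta(1-\alpha)}.
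\end{equation}
Since $2\max\mathcal D>k$, on the event $\mathcal E\cap\{\sigma_{m_0}<\infty\}$ we have
\begin{equation}
\label{eq.window}
T_k\leq\sigma_m+W_m<\infty\quad\text{for all }m\in\mathcal D,
\qquad\text{where}\quad
W_m:=\sum_{m'\in\mathcal D,\,m'\geq m}t_{m'}^+.
\end{equation}

We can now prove the survival claim.
Choose $m_0$ so that the probability in \eqref{eq.E}, and the probability in \eqref{eq.coins} with $j=m_0/2$, are both at most $1/8$.
Then choose a constant $x$ so that an infected vertex with at least $x$ core half-edges rings at least $8m_0$ of them with probability at least $7/8$.
This many rings force $4m_0$ coin tosses.
Hence, given that the seed lies in $H_x$, the event $\mathcal E\cap\{\sigma_{m_0}<\infty\}$ has probability at least $5/8$, and so
\begin{equation}
\label{eq.survive}
\PP\{T_k<\infty\}\geq\tfrac58\cdot|H_x|/n\gtrsim1.
\end{equation}

We turn to (a).
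Define $M_j$, $A$ and $B_j$ from the list $u_1,u_2,\ldots$ by the formulas in Algorithm~\ref{alg.main}, so that they are $\Ord$-measurable.
Note that $M_j\geq16r$, since $D_{2j}\geq j$.
For $j\in A$, apply the definitions of Lemma~\ref{lem.star} to $Y_{u_j}$ and the delays of the half-edges from $u_j$ to $B_j$, and call the results $N_j^*,F_j^*,E_j^*,Z_j^*$.
Given $\Ord$, these are independent instances of Lemma~\ref{lem.star}.
They are defined whether or not $u_j$ is ever infected.
The next lemma says that the algorithm gets to see them.

\begin{lemma}
\label{lem.ideal}
With probability $1-o(1)$, either $T_k=\infty$, or else Algorithm~\ref{alg.main} passes its first line and computes $N_j=N_j^*$ for all $j\in A$ and $Z_j=Z_j^*$ for all $j\in A'$.
(Here we also average over the edges incident to leaves.)
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem.leaves}(b) and~\ref{lem.speed}, outside of an event of probability $o(1)$, the condition $T_k<\infty$ implies that the first line is passed and that
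\begin{equation}
\label{eq.time left}
\sigma_j+t_j^-\leq\sigma_{2j}\leq T_k\qquad\text{for all }\sqrt k<j\leq qk/4.
\end{equation}
Take $j\in A$.
Given $\Ord$, the number of half-edges from $u_j$ to $B_j$ with delay at most $t_j^-$ is binomial.
Since $\lambda t_j^-\leq1/2$, its mean is at least $\frac34\lambda t_j^-M_j\geq6r$.
It is therefore less than $r$ with probability at most $e^{-25r/12}\leq k^{-2}$.
By a union bound, we may assume that for every $j\in A$, the $r$ smallest of these delays are at most $t_j^-$.
Then by \eqref{eq.time left}, the first $N_j^*$ infections in $B_j$ take place by time $T_k$.
\end{proof}

Put $F^*:=\sum_{j\in A}F_j^*$, $E^*:=\sum_{j\in A}E_j^*$ and $\Lambda:=\EE[E^*\mid\Ord]$.
We need to know that the algorithm selects enough hubs.

\begin{lemma}
\label{lem.enough}
For every $\epsilon>0$, it holds that $\PP\{1+\Lambda\geq c_\epsilon\J\}\geq1-\epsilon$ for large $n$.
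Moreover, $|A|\to\infty$ in probability.
\end{lemma}

\begin{proof}
Let $m$ range over the powers of two in $[2\sqrt k,qk/4]$, and put $a_m:=mw_m^{1+\alpha}r^{-\alpha}$.
The largest $m$ has $a_m\asymp kw_k^{1+\alpha}(\log k)^{-\alpha}$.
When $\gamma=0$, we also have $a_m\geq r^{-\alpha}$ for each $m$, and there are order $\log k$ values of $m$.
Comparing with \eqref{eq.J} gives $1+\sum_ma_m\gtrsim\J$ in all three cases.

Fix a large $y$ and put $x:=33yr/w_m=33yrh_m^{1-\alpha}$.
Since $h_m\geq k^{\beta/2}$, we have $x^{1+\alpha}=o(h_m)$ uniformly in $m$.
As $h_m\leq\min(\Delta,n/m)$, this implies $x\leq c_0\Delta$ and $|H_x|\geq2m$.
Also, \eqref{eq.h} gives $mx^{-\alpha}\geq(m/(33yr))^\alpha\to\infty$.
By \eqref{eq.lower}, with probability $1-o(1)$, at least $cmx^{-\alpha}$ indices $j\in(m/2,m]$ have $u_j\in H_x$.
Call $m$ good if this happens and $D_{2m}\leq ym/w_m$.
By Lemma~\ref{lem.volume}, we may choose $y=y(\epsilon)$ so that each $m$ is good with probability at least $1-\epsilon/2$.

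If $m$ is good, then each of these indices has $M_j\leq\lceil32yr/w_m\rceil\leq x\leq\ell_{u_j}$, and so belongs to $A$.
By Lemma~\ref{lem.star}, their total contribution to $\Lambda$ is at least
\[
cmx^{-\alpha}\cdot e^{-\rho}r/x\gtrsim y^{-1-\alpha}a_m.
\]
By Markov's inequality, the good values of $m$ account for at least half of $\sum_ma_m$ with probability at least $1-\epsilon$.
This proves the first claim.
The second follows since one good $m$ gives $|A|\geq cmx^{-\alpha}\to\infty$, and $\epsilon$ is arbitrary.
\end{proof}

By Lemma~\ref{lem.ideal} and \eqref{eq.survive}, it suffices to analyze the estimates computed from the starred variables, without conditioning on $T_k<\infty$.
Lemma~\ref{lem.star} and conditional independence give
\[
\operatorname{Var}(E^*\mid\Ord)\leq\Lambda,
\qquad
\EE[(F^*-\rho E^*)^2\mid\Ord]\leq(\rho+\rho^2)\Lambda.
\]
By Chebyshev's inequality, $(1+\Lambda)/(1+E^*)$ is bounded in probability, and
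\[
\hat\rho-\rho=\frac{F^*-\rho E^*-\rho}{1+E^*}=O_{\PP}\big((1+\Lambda)^{-1/2}\big)=O_{\PP}(\J^{-1/2}),
\]
where the last step is Lemma~\ref{lem.enough}.
Next, $|A'|\geq e^{-\rho}|A|/2$ with probability $1-o(1)$.
Given $\Ord$ and $A'$, the variables $(M_j+\rho)Z_j^*$ with $j\in A'$ are independent with law $\Exp(\lambda)$.
Replacing $\rho$ by $\hat\rho$ changes each of them by a relative amount at most $|\hat\rho-\rho|/r$.
Thus,
\[
\lambda/\hat\lambda-1=O_{\PP}\big(|A|^{-1/2}+r^{-1}\J^{-1/2}\big).
\]
This tends to zero in probability, since $|A|\to\infty$, $r\to\infty$ and $\J\gtrsim1$.
It is also $O_{\PP}(\J^{-1/2})$, since $|A|\geq\Lambda$.
As $\hat\mu=\hat\rho\hat\lambda$, this proves (a) and the last statement of the theorem.

It remains to prove (b).
The idea is that, by \eqref{eq.window}, a vertex $u_j$ with $m\leq j<2m$ can influence the data only through its record up to age $W_m$.
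We first bound the total information in these records.

\begin{lemma}
\label{lem.total}
It holds that $\sum_{m\in\mathcal D}\EE\sum_{m\leq j<2m}\psi(d_{u_j},W_m)\lesssim\J$.
\end{lemma}

\begin{proof}
Put $\phi(t):=t^{1+\alpha}/L(t)^\alpha$.
Both $\phi$ and $\psi$ are increasing in $t$.
For $y\geq1$, we have $L(t)\leq\log y+L(yt)\leq yL(yt)$, and so
\begin{equation}
\label{eq.scaling}
\psi(d,yt)\leq y^3\psi(d,t),
\qquad
\phi(yt)\leq y^3\phi(t).
\end{equation}
For $j\leq k$, the definition of $h_j$ gives $j^{1-1/\alpha}\leq w_j\leq j^{1-1/\alpha}+w_k$.
Lemma~\ref{lem.volume} and Minkowski's inequality then imply
\[
(\EE W_m^6)^{1/6}\lesssim\sum_{m'\in\mathcal D,\,m'\geq m}w_{m'}\lesssim w_m+w_k\log_2(2k/m)=:\bar w_m.
\]
Put $s:=\bar w_m/L(\bar w_m)$ and $\xi:=\sum_{m\leq j<2m}\min(1,sd_{u_j})$.
Each term of $\xi$ lies in $[0,1]$, and by \eqref{eq.upper}, its conditional mean given the earlier terms is $O(\int_0^1(z/s)^{-\alpha}\,\mathrm{d}z)=O(s^\alpha)$.
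Also, $\bar w_m\geq w_m$ and \eqref{eq.h} give $ms^\alpha\gtrsim(m/\log m)^\alpha\geq1$.
Hence
\[
\EE\xi^2\lesssim ms^\alpha+(ms^\alpha)^2\lesssim(ms^\alpha)^2.
\]
By \eqref{eq.scaling} and Cauchy--Schwarz,
\[
\EE\sum_{m\leq j<2m}\psi(d_{u_j},W_m)
\leq\bar w_m\,\EE\big[\max(1,W_m/\bar w_m)^3\,\xi\big]
\lesssim\bar w_m\,ms^\alpha
=m\phi(\bar w_m).
\]
Another application of \eqref{eq.scaling} gives
\[
\sum_{m\in\mathcal D}m\phi(\bar w_m)
\lesssim\sum_{m\in\mathcal D}m\Big(\phi(w_m)+\phi(w_k)\log_2^3(2k/m)\Big)
\lesssim\sum_{m\in\mathcal D}m\phi(w_m)+k\phi(w_k).
\]
Finally, $L(w_j)\asymp\log j$ for $2\leq j\leq k$ by \eqref{eq.h}.
So for $m\in\mathcal D\cup\{k\}$, the quantity $m\phi(w_m)$ is comparable to the sum of the terms of $\J$ with $m/2<j\leq m$.
\end{proof}

Run our construction until $T_k$, or until no rings remain, and then complete the matching.
This expresses the data $(G,\{U(t)\}_{t\leq T_k})$ as a function $\Phi$ of three inputs: the seed and the list, auxiliary uniform variables used for coins and matchings, and the full records of the seed and of the vertices in the list.
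(Rings of other leaves have no effect.)
Neither $\Phi$ nor the law of the first two inputs depends on the recovery rate.

Now truncate the third input.
Keep the full records of the seed and of $u_j$ for $j<m_0$.
For $m\in\mathcal D$ and $m\leq j<2m$, keep the record of $u_j$ up to age $W_m$.
Replace all other records by empty ones.
On the event $\mathcal E$, every ring that occurs by time $T_k$ is retained: this follows from \eqref{eq.window} if $\sigma_{m_0}<\infty$, and otherwise no vertex with a truncated record is ever infected.
Thus truncation does not change the value of $\Phi$ on $\mathcal E$.

The ages $W_m$ are $\Ord$-measurable and do not involve the recovery rate, and the truncated records are independent given $\Ord$.
Take $\delta\in[0,1]$.
By Lemmas~\ref{lem.kl} and~\ref{lem.total}, the KL divergence between the laws of the truncated inputs under $\mu$ and $\mu+\delta$ is $O(\delta^2(m_0+\J))$.
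We apply Pinsker's inequality, and then \eqref{eq.E} under both recovery rates.
This shows that the total variation distance between the two unconditioned laws of the data is at most
\[
C\delta\sqrt{m_0+\J}+Cm_0^{-\beta(1-\alpha)}+o(1).
\]
The event $\{T_k<\infty\}$ is determined by the data, and conditioning on it multiplies this distance by at most $2/\PP\{T_k<\infty\}$, which is bounded by \eqref{eq.survive}.
Since $\J\gtrsim1$, we obtain $\TV(\QQ_{\lambda,\mu},\QQ_{\lambda,\mu+\delta})\leq\epsilon$ by choosing first $m_0$ large and then $c_\epsilon$ small.

The statement about estimators is Le Cam's two-point argument~\cite[Chapter~2]{Tsybakov}.
No estimate lies strictly within $\delta/2$ of both $\mu$ and $\mu+\delta$, so the two error probabilities sum to at least $1-\epsilon$.
This completes the proof of Theorem~\ref{thm.main}.

\section{Discussion}

We have seen that a sparse, locally tree-like network can hide the recovery rate for polynomially many infections.
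Two by-products of the proof help to locate the cause.

First, the cause need not be a shortage of recoveries.
Take $j=\lfloor qk/4\rfloor$ in \eqref{eq.time left}.
Each of $u_1,\ldots,u_j$ with infectious period at most $t_j^-$ has recovered by time $T_k$.
If $\tau>5/2$, then by Lemma~\ref{lem.volume}, with probability at least $1-\epsilon$ there are at least $c_\epsilon kw_k\geq c_\epsilon k^{2-1/\alpha}\to\infty$ such vertices.
So for $5/2<\tau<(3+\sqrt5)/2$ and $k\leq k_*$, a diverging number of recoveries take place, and yet $\mu$ is not learnable.

Second, the obstruction persists without loops and parallel edges.
If $k\Delta=o(\sqrt n)$, then $U(T_k)$ induces a tree except with probability $O(k^2\Delta^2/n)=o(1)$.
In that event, deleting loops and merging parallel edges leaves the first $k$ infections unchanged.
Theorem~\ref{thm.main}(b) therefore also holds for the resulting simple graph.
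Below the threshold, this covers all $k\leq k_*$ when $\Delta\asymp n^{1/5}$, for example.

Several questions remain.
Our estimator needs leaves, and although we expect the same threshold when the minimum degree is larger, we have not proved this.
We also do not know how $k_*$ behaves for simple graphs with degrees above $\sqrt n$, where edges between hubs saturate.
We have identified the optimal error for $\mu$ but not for $\lambda$, and only up to a constant; it would be interesting to find the limiting law of the maximum likelihood estimator.
Finally, the information about $\mu$ that accumulates as $k$ grows comes from vertices that recover almost immediately after being infected.
This suggests that for non-exponential infectious periods, the threshold should depend on the behavior of their distribution near zero.

\begin{thebibliography}{99}

\bibitem{Baek}
J.~Baek, V.~F.~Farias, A.~Georgescu, R.~Levi, T.~Peng, D.~Sinha, J.~Wilde, A.~Zheng,
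The limits to learning a diffusion model,
arXiv:2006.06373.

\bibitem{BN}
F.~Ball, P.~Neal,
Fast likelihood calculations for emerging epidemics,
Stat.\ Inference Stoch.\ Process.\ 28 (2025) 5.

\bibitem{BHH}
S.~Bhamidi, R.~van der Hofstad, G.~Hooghiemstra,
First passage percolation on random graphs with finite mean degrees,
Ann.\ Appl.\ Probab.\ 20 (2010) 1907--1965.

\bibitem{CM}
C.~Clum, D.~G.~Mixon,
Parameter estimation in the SIR model from early infections,
arXiv:2008.04286.

\bibitem{HJP}
S.~C.~Harris, S.~G.~G.~Johnston, J.~C.~Pardo,
Behaviour near explosion in continuous-time Galton--Watson trees,
arXiv:2610.01810.

\bibitem{Ingster}
Yu.~I.~Ingster,
Some problems of hypothesis testing leading to infinitely divisible distributions,
Math.\ Methods Statist.\ 6 (1997) 47--69.

\bibitem{JLW}
S.~Janson, M.~Luczak, P.~Windridge,
Law of large numbers for the SIR epidemic on a random graph with given degrees,
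Random Structures Algorithms 45 (2014), arXiv:1308.5493.

\bibitem{KM}
W.~O.~Kermack, A.~G.~McKendrick,
A contribution to the mathematical theory of epidemics,
Proc.\ R.\ Soc.\ Lond.\ A 115 (1927) 700--721.

\bibitem{TT}
S.~D.~Temple, J.~Terhorst,
Pair-based estimators of infection and removal rates for stochastic epidemic models,
arXiv:2603.21992.

\bibitem{Tsybakov}
A.~B.~Tsybakov,
Introduction to Nonparametric Estimation,
Springer, 2009.

\end{thebibliography}

\end{document}
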